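\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ImP}{\operatorname{Im}_{\R(s)}(P)}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\Uh}{\widehat{\mathbb{U}}}
\newcommand{\RH}{\mathcal{RH}_\infty}

\begin{document}

\title{Exact Stable Inversion by Cramer's Rule: A Short Proof of
Corrected Conditions for Rational Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of necessary and sufficient
conditions under which a finite-dimensional linear time-invariant plant
reproduces an output having a rational Laplace transform with a bounded
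input. The plant may be non-minimum phase, non-square, or singular. The
conditions stated by K\"urk\c{c}\"u and Tomizuka for this problem are
neither necessary nor sufficient as printed. We prove the corrected
theorem for their whole class of systems, using only Cramer's rule and
one scalar greatest common divisor as algebraic tools. We also determine
the right half-plane zeros at which their test is valid.
\end{abstract}

\begin{IEEEkeywords}
Stable inversion, non-minimum phase systems, model matching,
multivariable zeros.
\end{IEEEkeywords}

\section{Introduction}
Feedforward design and trajectory tracking lead to a basic question:
which outputs can a plant reproduce exactly with a bounded input that
starts at $t=0$? The answer depends on the rank of the plant and on its
zeros.

Work on this question goes back to Brockett and Mesarovi\'c
\cite{brockett}, Silverman \cite{silverman}, and Moylan \cite{moylan}. In
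the frequency domain it is a case of exact model matching
\cite{wolovich}. Proper and stable solutions of that problem have been
studied through structure matrices \cite{pernebo}, valuations
\cite{verghese}, matrices over the ring of proper stable functions
\cite{vidyasagar}, interactors and Hermite forms \cite{antsaklis}, and
state-space inverses \cite{gao}. The common lesson is that the target
must inherit the unstable and infinite zeros of the plant.

Recently, K\"urk\c{c}\"u and Tomizuka \cite[Theorem~1]{kt} stated a single
test for square, non-square, and singular plants: the transform of the
output should lie in the image of the plant and vanish at its right
half-plane (RHP) zeros. Their argument combines the Smith form, Forney's
minimal bases \cite{forney}, and a case distinction on the rank.

That statement cannot be proved as printed, because both of its
implications are false. The image condition is right, but the zero
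condition must account for directions, multiplicities, the imaginary
axis, and infinity. We therefore correct it before proving it. For
outputs with rational transforms, as in \cite{kt}, our contributions are
the following:

\noindent 1) We prove the corrected theorem for every nonzero plant
$C(sI-A)^{-1}B$, with an explicit inverse (Theorem~\ref{th:main}). The
proof has no matrix normal form, no minimal basis, and no cases.

\noindent 2) At a simple RHP zero that is not a pole of the plant or of
the output, we reduce the zero condition to a directional version of the
printed one (Corollary~\ref{co:dir}). The printed version itself is valid
at such a point, whatever the multiplicity of the zero, exactly when the
zero is a first-order blocking zero (Corollary~\ref{co:block}).

\noindent 3) We give counterexamples to both printed implications. One of
them uses the first example plant of \cite{kt}.

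The ingredients are classical. Solvability criteria in terms of minors go
back to Heger and Frobenius for integer systems; see
\cite{schrijver,camion}, and \cite{verghese} for rational matrices. Our
inverse adapts Bhaskara Rao's construction of a generalized inverse from
a linear combination of minors \cite{rao,bapat}. Combining fractional
solutions with B\'ezout coefficients is also a known method for
Diophantine systems \cite{mulders,malaschonok}, and the variable
$1/(s+1)$ is standard in algebraic control \cite{pernebo,vidyasagar}. What
we add is a direct argument from these ingredients to bounded inputs,
which treats the RHP, the imaginary axis, and infinity at once.

Section~\ref{sec:prel} fixes the notation and the problem. The theorem
and its consequences are proved in Section~\ref{sec:main}. Examples follow
in Section~\ref{sec:ex}, and Section~\ref{sec:conc} closes the paper.

\section{Preliminaries}\label{sec:prel}
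\subsection{Algebraic Preliminaries}
Let $\R(s)$ be the field of real rational functions. For
$P\in\R(s)^{n_y\times n_u}$, we write $\ImP$ for its column space over
$\R(s)$ and $r$ for the dimension of that space. The set $Z_R$ of RHP
zeros consists of the points $z$ with $\Re(z)>0$ at which $P$ is finite
and $\rank P(z)<r$.

For $F\in\R(s)$, let $\nu_z(F)$ be the order of $F$ at $z\in\mathbb{C}$,
positive at a zero and negative at a pole. Let $\nu_\infty(F)$ be the
relative degree, and put $\nu_z(0)=+\infty$. The order of a vector is the
least order of its entries. Define
\[
\Omega\triangleq\{z:\Re(z)\ge0\}\cup\{\infty\},\qquad
\lambda\triangleq\frac1{s+1}.
\]
Polynomials in $\lambda$ have no poles in $\Omega$, and
$\R(\lambda)=\R(s)$.

Any nonzero $p_1,\dots,p_N\in\R(s)$ have a greatest common divisor (gcd)
with respect to $\R[\lambda]$, that is, a nonzero $g\in\R(s)$ with
\begin{equation}\label{eq:gcd}
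g=\sum_{k=1}^N c_kp_k,\qquad c_k\in\R[\lambda],\qquad
\frac{p_k}{g}\in\R[\lambda].
\end{equation}
To obtain it, write the $p_k$ over a common denominator
$d\in\R[\lambda]$, apply Euclid's algorithm to the numerators, and divide
the result by $d$. Since $c_k$ and $p_k/g$ have no poles in $\Omega$,
\begin{equation}\label{eq:m}
\nu_z(g)=m_z\triangleq\min_k\nu_z(p_k),\qquad z\in\Omega .
\end{equation}

Signals are real and defined on $[0,\infty)$. The class $\UU$ of
admissible inputs is either $\mathcal{L}_2\cap\mathcal{L}_\infty$, which
is the setting of \cite{kt}, or $\mathcal{L}_\infty$, which also admits
steps and sinusoids. Let $\Uh$ be the set of their Laplace transforms.
Membership of vectors is understood entrywise. Multiplication by
$\lambda$ is convolution with the integrable function $e^{-t}$, so
\begin{equation}\label{eq:module}
f\in\R[\lambda],\ F\in\Uh\ \Longrightarrow\ fF\in\Uh .
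\end{equation}
For rational $F$ we have the familiar pole test
\begin{equation}\label{eq:pole}
F\in\Uh\iff \nu_z(F)\ge\varepsilon_z\quad\forall z\in\Omega,
\end{equation}
where
\[
\varepsilon_z\triangleq
\begin{cases}
1,& z=\infty,\\
-1,& z\in j\R\text{ and }\UU=\mathcal{L}_\infty,\\
0,&\text{otherwise}.
\end{cases}
\]
Partial fractions give ``$\Leftarrow$''. For ``$\Rightarrow$'', note that
on $\Re(s)>0$ the transform of a signal $u$ is bounded in modulus by
$\|u\|_\infty/\Re(s)$, and also by $\|u\|_2/\sqrt{2\Re(s)}$ if
$u\in\mathcal{L}_2$.

\subsection{Problem Statement}
The plant has state equation $\dot x=Ax+Bu$, known initial state $x_0$,
output $Cx$, and transfer matrix
\[
P(s)=C(sI-A)^{-1}B\in\R(s)^{n_y\times n_u},\qquad P\ne0 .
\]
Given a continuous target $y_o$, let $e\triangleq y_o-Cx$, and let $Y$ be
the Laplace transform of $y_o(t)-Ce^{At}x_0$. As in \cite{kt}, we assume
$Y\in\R(s)^{n_y}$.

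\begin{problem}[{\cite[Problem 1.a]{kt}}]\label{pr}
Find $u\in\UU$ such that $e(t)=0$ for all $t>0$.
\end{problem}

By uniqueness of the Laplace transform, Problem~\ref{pr} asks for
\begin{equation}\label{eq:PUY}
PU=Y,\qquad U\in\Uh,
\end{equation}
with equality for all sufficiently large $\Re(s)$. The unknown $U$ need
not be rational. Theorem~1 of \cite{kt} asserts, for minimal plants with
$Z_R\ne\emptyset$ and no poles on $j\R$, that a solution exists if and
only if
\begin{equation}\label{eq:printed}
Y\in\ImP\quad\text{and}\quad Y(z)=0\ \ \forall z\in Z_R .
\end{equation}
Examples~\ref{ex:nec} and~\ref{ex:suf} refute the two directions of this
assertion.

\begin{remark}
We need none of these three assumptions on the plant. If the plant is
minimal and $u,y_o\in\mathcal{L}_2$, exact tracking also gives
$x\in\mathcal{L}_2$, as required in \cite{kt}. Indeed,
$\dot x=(A-KC)x+Bu+Ky_o$, and $K$ can be chosen to make $A-KC$ Hurwitz.
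\end{remark}

\section{Main Results}\label{sec:main}
\subsection{Right Inverse}
Let $P_1,\dots,P_N$ be all the nonsingular $r\times r$ submatrices of $P$.
Say that $P_k$ occupies the rows $R_k$ and the columns $J_k$. Put
$p_k\triangleq\det P_k$, and take $g$, $c_k$, and $m_z$ from
\eqref{eq:gcd} and \eqref{eq:m}. For $z\in Z_R$, the number $m_z$ is the
multiplicity of the zero $z$.

Let $H_k$ be the $n_u\times n_y$ matrix that has the adjugate
$\adj P_k=p_kP_k^{-1}$ in rows $J_k$ and columns $R_k$, and zeros
elsewhere. For a vector $W$, the entries of $H_kW$ in rows $J_k$ are the
numerators in Cramer's rule: the determinants of $P_k$ with one column
replaced by the subvector $W_{R_k}$. Our inverse is
\begin{equation}\label{eq:G}
G\triangleq\frac1g\sum_{k=1}^N c_kH_k .
\end{equation}

\begin{lemma}\label{le}
For every $k$:
\begin{enumerate}
\item[(a)] $PH_kW=p_kW$ for all $W\in\ImP$;
\item[(b)] the entries of $H_kP/g$ lie in $\R[\lambda]$.
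\end{enumerate}
\end{lemma}
\begin{proof}
(a) The columns $J_k$ of $P$ form a basis $B_k$ of $\ImP$, so $W=B_kv$
for some $v$. Then $W_{R_k}=P_kv$, and
$PH_kW=B_k(\adj P_k)P_kv=p_kW$.

(b) When $W$ is a column of $P$, each Cramer numerator is $0$ or one of
the $\pm p_l$. Now use \eqref{eq:gcd}.
\end{proof}

Multiplying (a) by $c_k/g$ and summing over $k$ gives
\begin{equation}\label{eq:right}
PGW=W\qquad\forall\,W\in\ImP .
\end{equation}

\subsection{Algebraic Necessary and Sufficient Conditions}
The correction to \eqref{eq:printed} is to test the Cramer numerators
$H_kY$ in place of $Y$, to the full order, and on all of $\Omega$.

\begin{theorem}\label{th:main}
Let $P\ne0$ have any size and rank, and let $Y$ be rational.
Problem~\ref{pr} is solvable if and only if
\begin{align}
&Y\in\ImP,\quad\text{and}\tag{C1}\label{C1}\\
&\nu_z(H_kY)\ge m_z+\varepsilon_z\quad\forall z\in\Omega,\ \forall k.
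\tag{C2}\label{C2}
\end{align}
In that case $U=GY$ is a solution.
\end{theorem}
\begin{proof}
By \eqref{eq:m} and \eqref{eq:pole}, condition \eqref{C2} says that
$H_kY/g\in\Uh$ for every $k$.

($\Longrightarrow$) Let $Y=PU$ with $U\in\Uh$. Lemma~\ref{le}(a), applied
to the columns of $P$, gives $PH_1Y=(PH_1P)U=p_1Y$. Thus
$Y=P(H_1Y/p_1)$, which proves \eqref{C1}. By Lemma~\ref{le}(b) and
\eqref{eq:module}, $H_kY/g=(H_kP/g)U\in\Uh$, which proves \eqref{C2}.

($\Longleftarrow$) By \eqref{C2} and \eqref{eq:module},
$GY=\sum_kc_k(H_kY/g)\in\Uh$. By \eqref{C1} and \eqref{eq:right},
$P(GY)=Y$.
\end{proof}

\begin{remark}
The usual short derivation of such a criterion starts from a Smith or
Hermite form, and the work lies in constructing that form by repeated
unimodular operations. Here no matrix is reduced, and Euclid's algorithm
is applied to a single list of scalars. The proof uses only linearity,
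\eqref{eq:module}, and \eqref{eq:pole} from the input class. It therefore
also covers the requirement $U\in\RH$ (proper and stable), which appears
in the proof in \cite{kt}, on setting $\varepsilon_z\equiv0$.
\end{remark}

\begin{remark}\label{re:finite}
Condition \eqref{C2} is a finite test. At a finite $z\in\Omega$ where $P$
and $Y$ have no pole and $\rank P(z)=r$, we have $m_z=0$ and the
condition holds automatically. For stable $P$ and $Y$, only $z=\infty$ and
the zeros of $P$ in $\Re(z)\ge0$ need to be checked.
\end{remark}

\begin{remark}
Theorem~\ref{th:main} also settles the question for the Smith-form inverse
of \cite[Eq.~(14)]{kt}. That inverse produces
$U_\kappa=G_0Y+(I-G_0P)\kappa$ with a free $\kappa\in\RH$, where
$PG_0P=P$ and $G_0P$ is polynomial in $s$. Let
$\UU=\mathcal{L}_2\cap\mathcal{L}_\infty$. If some $U_\kappa$ solves
\eqref{eq:PUY}, then \eqref{C1} and \eqref{C2} hold. Conversely, if they
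hold, then $GY\in\RH$, and substituting $Y=PGY$ gives
\[
U_\kappa=GY+(I-G_0P)(\kappa-GY).
\]
Hence every $U_\kappa$ satisfies $PU_\kappa=Y$ and has no finite pole in
$\Omega$, and the choice $\kappa=GY$ solves \eqref{eq:PUY}. Other choices
of $\kappa$ may produce impulses.
\end{remark}

\subsection{Conditions on the Value $Y(z)$}
We now recover the valid part of \eqref{eq:printed}. For $z\in Z_R$ we
have $\varepsilon_z=0$, so \eqref{C2} at $z$ implies that $GY$ is analytic
at $z$.

\begin{corollary}\label{co:dir}
Let $z\in Z_R$ satisfy $m_z=r-\rank P(z)$, as is the case when $m_z=1$.
Let $Y\in\ImP$ be analytic at $z$. Then \eqref{C2} holds at $z$ if and
only if
\begin{equation}\label{eq:dir}
y_z^*Y(z)=0\quad\text{for all }y_z\text{ with }y_z^*P(z)=0 .
\end{equation}
\end{corollary}
\begin{proof}
Put $\rho=\rank P(z)$. If an analytic matrix has rank $\rho$ at $z$, its
$r\times r$ minors have order at least $r-\rho$ there, because constant
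row operations on the submatrix produce $r-\rho$ rows that vanish at $z$.
In particular $m_z\ge r-\rho\ge1$, with equality if $m_z=1$.

Condition \eqref{eq:dir} says that $Y(z)$ lies in the range of $P(z)$. If
it holds, then $[P\ \ Y]$ has rank $\rho$ at $z$, so all Cramer numerators
have order at least $r-\rho=m_z$. Conversely, \eqref{C2} at $z$ and
\eqref{eq:right} give $Y(z)=P(z)(GY)(z)$.
\end{proof}

Call $z\in Z_R$ a \emph{first-order blocking zero} if $P(z)=0$ and
$\rank P'(z)=r$. For a scalar plant this means a simple zero.

\begin{corollary}\label{co:block}
Let $z\in Z_R$. Condition \eqref{C2} at $z$ and the condition $Y(z)=0$
agree on all $Y\in\ImP$ that are analytic at $z$ if and only if $z$ is a
first-order blocking zero.
\end{corollary}
\begin{proof}
At a first-order blocking zero we have $m_z=r$ and $\rank P(z)=0$. So
Corollary~\ref{co:dir} applies, and \eqref{eq:dir} reads $Y(z)=0$.

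Conversely, suppose that the two conditions agree. The columns of $P$
satisfy \eqref{C2} at $z$ by Lemma~\ref{le}(b), so $P(z)=0$. Choose $k$
with $\nu_z(p_k)=m_z$ and put $L=B_kP_k^{-1}$, where $B_k$ consists of the
columns $J_k$ of $P$. By Cramer's rule for rows, each entry of $L$ is $0$
or one of the $\pm p_l/p_k$, so $L$ is analytic at $z$. Its rows $R_k$
form the identity, so $\rank L(z)=r$.

Let $\phi\in\R[s]$ have a simple zero at $z$. The columns of $\phi L$ lie
in $\ImP$ and vanish at $z$, so they satisfy \eqref{C2} at $z$. Hence
$X=G\phi L$ is analytic at $z$, and $PX=\phi L$. Differentiating at $z$
gives $P'(z)X(z)=\phi'(z)L(z)$, so $\rank P'(z)\ge r$. Equality holds
because $P'(z)$ is a value of $P(s)/(s-z)$, which has rank $r$ as a
rational matrix.
\end{proof}

\begin{remark}
By Theorem~\ref{th:main}, Remark~\ref{re:finite}, and
Corollary~\ref{co:block}, the test \eqref{eq:printed} is correct as
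printed under the following hypotheses: $P$ and $Y$ have no poles in
$\Re(s)\ge0$, $\rank P(j\omega)=r$ for all real $\omega$, every RHP zero
is a first-order blocking zero, and \eqref{C2} holds at $\infty$.
\end{remark}

\section{Numerical Examples}\label{sec:ex}
All plants below are stable and strictly proper, have $Z_R\ne\emptyset$,
and are taken in minimal realizations. The specific targets lie in
$\mathcal{L}_2\cap\mathcal{L}_\infty$. The assumptions of \cite{kt} are
therefore met.

\begin{example}[Failure of necessity]\label{ex:nec}
The plant of \cite[Example~1]{kt} is
\[
P=\begin{bmatrix}
\frac{1-s}{(s+1)^2}&\frac{0.3}{s+0.5}\\[3pt]
\frac{-(1-s)}{(s+1)^2(s+2)}&\frac{2}{s+3}
\end{bmatrix},
\]
with
\[
\det P=\frac{(1-s)(2s^2+5.3s+2.9)}{(s+1)^2(s+0.5)(s+2)(s+3)} .
\]
Thus $Z_R=\{1\}$, $m_1=1$, and $m_\infty=2$. Let $Y$ be the response to
$u(t)=[0\ \ e^{-t}]^T$. Problem~\ref{pr} is solvable by construction, yet
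$Y(1)=[0.1\ \ 0.25]^T\ne0$. The gap in \cite{kt} is at its Eq.~(19), where
one scalar equation is used to conclude that a vector vanishes.

To obtain the correct test, note that the left kernel of $P(1)$ is spanned
by $[5\ \ {-2}]$, and that $s\adj P$ has an invertible limit at $\infty$.
By Theorem~\ref{th:main} and Corollary~\ref{co:dir}, a stable rational $Y$
can be reproduced if and only if $5Y_1(1)=2Y_2(1)$ and
$\nu_\infty(Y)\ge2$.
\end{example}

\begin{example}[Failure of sufficiency]\label{ex:suf}
Let $Y=(s-1)/(s+1)^4$, and let $P$ be one of
\[
\frac{(s-1)^2}{(s+1)^4},\qquad
\frac{s^2(s-1)}{(s+1)^4},\qquad
\frac{s-1}{(s+1)^5}.
\]
In each case $Z_R=\{1\}$ and \eqref{eq:printed} holds. The unique
solutions of $PU=Y$ are $1/(s-1)$, $1/s^2$, and $s+1$, which correspond to
$e^t$, $t$, and an impulsive input. Condition \eqref{C2} fails at $z=1$,
$z=0$, and $z=\infty$, respectively.
\end{example}

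\begin{example}[A singular plant]
Let
\[
P=g\begin{bmatrix}
\frac{s-1}{s+1}&\frac{s-2}{s+1}\\[3pt]
\frac{s-1}{s+1}&\frac{s-2}{s+1}
\end{bmatrix},\qquad
Y=\frac{g}{s+1}\begin{bmatrix}1\\1\end{bmatrix},
\]
where $g=(s-3)/(s+1)^2$. Here $r=1$. The individual Cramer solutions
$H_kY/p_k$ are $[\frac1{s-1}\ \ 0]^T$ and $[0\ \ \frac1{s-2}]^T$, and both
are unstable. The entries $p_1,p_2$ of the first row of $P$ satisfy
$3p_1-2p_2=g$, $p_1/g=1-2\lambda$, and $p_2/g=1-3\lambda$. Hence
\eqref{eq:G} gives
\[
G=\frac1g\begin{bmatrix}3&0\\-2&0\end{bmatrix},\qquad
u(t)=\begin{bmatrix}3\\-2\end{bmatrix}e^{-t}.
\]
The B\'ezout coefficients thus combine two unbounded exact inputs into a
bounded one.
\end{example}

\section{Conclusion}\label{sec:conc}
For outputs with rational transforms, exact stable inversion of a linear
plant of any size and nonzero rank is decided by the image condition and
by the orders of the Cramer numerators. Cramer's rule gives necessity, and
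one B\'ezout identity gives sufficiency together with the input. The
condition $Y(z)=0$ of \cite{kt} is the form that this test takes at a
first-order blocking zero. The approximate and robust inversion results of
\cite{kt} were not examined here.

\end{document}
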